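# Learning Low-rank Bilinear Models under Arbitrary Product Distributions: Near-linear Sample Size in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank bilinear regression includes inductive matrix completion, rank-one matrix sensing, and multi-task regression with a shared representation. Known efficient methods need regularity of the features, such as sub-Gaussianity or incoherence, to reach high accuracy from a near-linear number of samples. We show that no such regularity is needed for prediction. Suppose the two feature vectors are independent, with arbitrary unknown distributions and total dimension $d$. We give a polynomial-time algorithm that predicts a noiseless rank-$r$ bilinear form on all but an $\epsilon$ fraction of inputs from $\widetilde O(r^2d/\epsilon)$ samples, with polylogarithmic dependence on the precision. When one feature is a task index, the bound improves to $\widetilde O(rd/\epsilon)$, which is minimax optimal up to logarithmic factors. In general, a factor of $r$ separates our upper and lower bounds. The results extend to noisy responses and misspecified models.

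## 1. Introduction

### 1.1 Low-rank Bilinear Regression

Many responses describe a pair of objects, such as a user and an item, a drug and a target, or an input and a task. A standard model for such data is

$$y=x^\top M^*z+\text{noise},\qquad \operatorname{rank}(M^*)\le r,$$

where $x\in\mathbb R^{d_1}$ and $z\in\mathbb R^{d_2}$ are drawn independently from distributions $P$ and $Q$. Write $d=d_1+d_2$.

Without noise, the statistical problem needs no condition on $P$ or $Q$. By the sign-pattern bound of Warren (1968) and VC theory, any rank-$r$ matrix that fits $\widetilde O(rd/\epsilon)$ samples is exact on a $1-\epsilon$ fraction of new pairs. Finding such a matrix is a non-convex problem. Linear regression on $x\otimes z$ is efficient and also needs no condition, but it uses of order $d_1d_2/\epsilon$ samples.

This paper asks whether a polynomial-time algorithm can reach high precision from a number of samples nearly linear in $d$, for *every* $P$, $Q$ and $M^*$. To our knowledge this has been open even for $r=1$. We answer it affirmatively.

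### 1.2 Related Works

**Regular features:** Recovery from rank-one measurements is well understood for Gaussian and sub-Gaussian features (Cai and Zhang, 2015; Zhong et al., 2015). Results on inductive matrix completion assume incoherence of the features and the signal (Xu et al., 2013; Zhang et al., 2018). Efficient methods for multi-task regression with a shared representation usually assume well-conditioned Gaussian or sub-Gaussian designs (Tripuraneni et al., 2021; Boursier et al., 2022). Cai et al. (2026) obtain sharp rates for the shared subspace and list non-Gaussian designs among the remaining challenges.

**Norm-based bounds:** Trace-norm methods have distribution-free guarantees (Chiang et al., 2015; Ledent et al., 2021). Their sample size grows polynomially with the ratio of a norm bound to the target precision.

**Partial matrix completion:** When $P$ and $Q$ are uniform on the standard bases, the problem is matrix completion. Its optimal sample size under incoherence is now known (Hariri, 2026; Yan et al., 2026). The work closest to ours is Kelner et al. (2023). Assuming only a rank bound, they recover 99% of the rows and columns from $rd^{1+o(1)}$ entries, with a much faster algorithm than ours. We take two ideas from them: discarding rows and columns with large residuals, and measuring progress outside unknown exceptional sets. Their method inspects each row through its many observed entries. With general features, a given $x$ may never appear twice.

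Table 1 compares these results.

| Method | Conditions | Sample size | Poly-time? |
|---|---|---|---|
| Rank-$r$ interpolation | none | $rd/\epsilon$ | not known |
| Regression on $x\otimes z$ | none | $d_1d_2/\epsilon$ | yes |
| Nuclear norm | sub-Gaussian or incoherent | $rd$ | yes |
| Kelner et al. (2023) | uniform entries, constant $\epsilon$ | $rd^{1+o(1)}$ | yes |
| **Theorem 2** | any $P$ and $Q$ | $r^2d/\epsilon$ | yes |
| **Theorem 2** | any $P$, $z$ a task index | $rd/\epsilon$ | yes |
| Lower bound | either of the last two | $rd/\epsilon$ | – |

*Table 1: Sample sizes for high-precision prediction without noise, up to logarithmic factors.*

### 1.3 Our Contributions

(i) We give an efficient estimator of rank at most $2r$ that is accurate on a large product set. It needs no incoherence, tail bound, condition number or task diversity.

(ii) We combine logarithmically many such estimators into a predictor that attains the optimal dependence on $d$ and $\epsilon$ in the noiseless case, up to logarithmic factors.

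(iii) For multi-task regression with an arbitrary shared input distribution, we also attain the optimal dependence on $r$.

### 1.4 Notations and Organization

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $[A]_m$ for a best rank-$m$ approximation. Negative powers of positive semidefinite matrices are pseudo-inverse powers. For a finite measure $\mu$, let $\Sigma(\mu)=\int xx^\top d\mu$, and let $\mu|_I$ be its restriction to $I$. The map $\operatorname{clip}_T$ projects onto $[-T,T]$. The symbol $\lesssim$ hides universal constants. Running times count real arithmetic operations, exponentials and spectral decompositions.

Section 2 presents the algorithms and bounds, and Section 3 discusses what remains open. All proofs are in the appendices.

## 2. Bilinear Regression with Arbitrary Features

### 2.1 Problem Set-up

We observe i.i.d. copies of $(x,z,y)$ with

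$$y=f^*(x,z)+b(x,z)+\xi,\qquad f^*(x,z)=x^\top M^*z,$$

where $\operatorname{rank}(M^*)\le r\le\min(d_1,d_2)$. The function $b$ is an arbitrary misspecification.

**Assumption 1.** The vectors $x\sim P$ and $z\sim Q$ are independent and have finite second moments.

**Assumption 2.** For known $B\ge\delta>0$ and $\sigma\ge0$,
$$\mathbb E (f^*)^2\le B^2,\qquad \mathbb Eb^2\le\delta^2,\qquad \mathbb E[\xi\mid x,z]=0,\qquad \mathbb E[\xi^2\mid x,z]\le\sigma^2.$$

The moments in Assumption 1 do not enter any bound, and $B$ enters only through a logarithm. When $b=0$, the accuracy $\delta$ can be chosen freely.

We call the design *multi-task* if $Q$ is supported on linearly independent vectors. These vectors index the tasks, and $M^*z$ is the coefficient vector of task $z$. Define

$$s=1+\frac{\sigma^2}{\delta^2},\qquad k=\begin{cases}1&\text{for a multi-task design},\\ r&\text{otherwise.}\end{cases}$$

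Any guarantee must give up some inputs, because a matrix with one nonzero entry cannot be distinguished from zero until that entry is sampled.

General features create a further difficulty. Let $f^*(x,z)=g(x)h(z)$, where each linear factor equals $1$ with probability $1/d$ and $\pm\lambda$ otherwise, for a tiny $\lambda$. Almost all of $\mathbb E(f^*)^2$ comes from a corner of probability $d^{-2}$, which we do not observe. Yet we must predict the typical values $\pm\lambda^2$. In matrix completion one can zero out the large coordinates of $g$ and $h$ and stay in the model. With general features, the truncated factors need not be linear.

Our algorithm uses the two strips where exactly one factor is large. From them it learns rules that discard such inputs, including ones it has never seen.

### 2.2 The First Algorithm: Filtered Spectral Iteration

Fix $\eta_1,\eta_2\in(0,1]$ and an integer $L\ge\max\{10,\log_2(dB/\delta)\}$. Let $\theta\le1/40$ be a small universal constant. Let $C_1,C_2,C_3$ be large universal constants, chosen in this order after $\theta$. For $i=1,2$, set

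$$\alpha_i=\frac{\eta_i}{20L^3},\qquad \gamma_i=\frac{\alpha_i}{C_2ksL^5},\qquad \kappa_i=\frac{2d}{\theta^2\alpha_i},\qquad N=\Big\lceil\frac{C_3krsdL^6}{\alpha_1\alpha_2}\Big\rceil .$$

Note that $\alpha_1\gamma_2=\alpha_2\gamma_1$. Round $t$ uses the scale and clipping level

$$\Delta_t=\max\{2^{1-t}B,\ \delta/\sqrt\theta\},\qquad T_t^2=\frac{rsL^2\Delta_t^2}{\theta\alpha_1\gamma_2}.$$

The algorithm maintains an estimate $M_t$ and weight functions $\omega_i:\mathbb R^{d_i}\to[0,1]$, which only decrease. Write $\mu=\omega_1P$ and $\nu=\omega_2Q$ for the current weighted measures. The clipped residual of a sample in round $t$ is

$$c=\operatorname{clip}_{T_t}(y-x^\top M_tz).$$

A *draw from $\mu$* is a fresh $x\sim P$, kept with probability $\omega_1(x)$ and replaced by $0$ otherwise.

We state three subroutines for the $x$ side; those for the $z$ side are symmetric. Every call uses fresh samples. Below, $\Pi$ is an orthogonal projection of rank at most $D$, and $\widehat\Sigma$ is the average of $xx^\top$ over $\lceil C_1DL/\alpha_1\rceil$ draws from $\mu$.

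- **Trim$(\Pi,D)$.** Compute $H_0=\Pi\widehat\Sigma\Pi$. Set $\omega_1(x)=0$ unless $\Pi xx^\top\Pi\preceq(2D/\alpha_1)H_0$. Return $H_0$.
- **Cover$(\Pi,D,H_0)$.** Return $(1+\theta)\Pi\widehat\Sigma\Pi+\theta H_0$.
- **Filter$(H)$.** Write $\tilde x=H^{-1/2}x$ and set $Z_0=0$. For $j=1,\dots,N$, take a fresh sample and set
$$W_j=\frac{e^{Z_{j-1}}}{\operatorname{tr}e^{Z_{j-1}}},\qquad A_j=\{x:\tilde x^\top W_j\tilde x\le1/\alpha_1\},$$
$$Z_j=Z_{j-1}+\frac{1_{A_j}(x_j)\,\omega_1(x_j)\,\omega_2(z_j)\,c_j^2}{\kappa_1T_t^2}\,\tilde x_j\tilde x_j^\top .$$
At the end, multiply $\omega_1$ by $N^{-1}\sum_j1_{A_j}$.

**Algorithm 1: Filtered spectral iteration**

Start from $M_0=0$ and $\omega_1=\omega_2=1$. For $t=0,\dots,L-1$:

- **Step 1 (Whitening).** On each side, set $H_i=\text{Cover}(\mathrm{Id},d,\text{Trim}(\mathrm{Id},d))$.
- **Step 2 (Filtering).** Run Filter$(H_2)$ on the $z$ side $L+1$ times. Then run Filter$(H_1)$ on the $x$ side once.
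- **Step 3 (Spectral update).** Set $G_i=\text{Cover}(\mathrm{Id},d,H_i)$, $\hat x=G_1^{-1/2}x$ and $\hat z=G_2^{-1/2}z$. From $N$ fresh samples, compute
$$\widehat\Gamma=\frac1N\sum_j\omega_1(x_j)\omega_2(z_j)c_j\hat x_j\hat z_j^\top,\qquad M'=M_t+G_1^{-1/2}[\widehat\Gamma]_{3r}G_2^{-1/2}.$$
- **Step 4 (Rank reduction).** Let $\Pi_1,\Pi_2$ project onto the column and row spaces of $M'$. Set $V_i=\text{Cover}(\Pi_i,5r,\text{Trim}(\Pi_i,5r))$ and
$$M_{t+1}=V_1^{-1/2}\big[V_1^{1/2}M'V_2^{1/2}\big]_{2r}V_2^{-1/2}.$$

Output $\widehat M=M_L$.

Several ingredients have known origins. Trim is outlier removal in the spirit of Dunagan and Vempala (2004), analyzed by the exchangeability argument of Cohen et al. (2015). Filter uses matrix multiplicative weights (Arora and Kale, 2007), which Dong et al. (2019) applied to outlier scoring. Clipping responses in low-rank estimation appears in Fan et al. (2021).

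**Theorem 1 (Upper bound on a product set).** *Under Assumptions 1 and 2, Algorithm 1 uses*
$$n\lesssim\frac{krsd}{\eta_1\eta_2}\,L^{14}$$
*samples, runs in time polynomial in $n$ and $d$, and returns $\widehat M$ of rank at most $2r$. On an event $\mathcal G$ of probability at least $1-1/L$, there are sets $I,J$ with $P(I)\ge1-\eta_1$ and $Q(J)\ge1-\eta_2$. These satisfy*
$$\mathbb E\Big[1_{\mathcal G}\iint_{I\times J}\big(x^\top(\widehat M-M^*)z\big)^2\,dP\,dQ\Big]\lesssim\delta^2 .$$

Thus misspecification is amplified by only a constant factor. As in Kelner et al. (2023), the algorithm does not know $I$ and $J$.

### 2.3 The Second Algorithm: Aggregation over Product Sets

Taking $\eta_1=\eta_2=\epsilon/2$ in Theorem 1 costs a factor $\epsilon^{-2}$. However, the sample size depends only on the product $\eta_1\eta_2$. We therefore try all dyadic splits of this product and choose among them separately for each $x$, following Lepski (1991).

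Let $\epsilon\in(0,1/2]$, and let $C_4,C_5$ be large universal constants. Let $K$ be the smallest positive integer with $C_5K2^{-K}\le\epsilon$. Put $\rho=2^{K/2}\delta$ and $L=\lceil\max\{40(K+1),\log_2(dB/\delta)\}\rceil$.

**Algorithm 2: Aggregation**

- **Step 1 (Candidates).** For $j=0,\dots,K$, run Algorithm 1 with $(\eta_1,\eta_2)=(2^{-j},2^{j-K})$ to obtain $\widehat M_j$.
- **Step 2 (Comparison).** Store $\lceil C_4K2^K\rceil$ fresh draws of $z$. Let $\widehat D_x(M,M')$ be the average over them of $\min\{(x^\top(M-M')z)^2/\rho^2,1\}$.
- **Step 3 (Selection).** Let $\hat\jmath(x)$ be the smallest $j$ such that $\widehat D_x(\widehat M_j,\widehat M_l)\le17\cdot2^{l-K}$ for all $j<l\le K$. Output $\hat f(x,z)=x^\top\widehat M_{\hat\jmath(x)}z$.

**Theorem 2 (Upper bound for prediction).** *Under Assumptions 1 and 2, Algorithm 2 uses $n\lesssim krsdL^{16}/\epsilon$ samples and polynomial time. With probability at least $0.9$,*
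$$(P\otimes Q)\big(|\hat f-f^*|>\rho\big)\le\epsilon,\qquad \iint\min\{(\hat f-f^*)^2,\rho^2\}\,dP\,dQ\lesssim\delta^2\log(1/\epsilon).$$
*In particular, if $b=\xi=0$, then any precision $\rho\le B$ is attained on a $1-\epsilon$ fraction of inputs with*
$$n\lesssim\frac{krd}{\epsilon}\log^{16}\frac{dB}{\epsilon\rho}.$$

For $m$ tasks with inputs in $\mathbb R^p$, this is $\widetilde O(r(p+m)/\epsilon)$ samples in total. The input distribution and the task frequencies are arbitrary.

### 2.4 Lower Bound

**Theorem 3 (Lower bound).** *Let $\epsilon\le1/8$ and $n\le r\max(d_1,d_2)/(32\epsilon)$. For every estimator $\hat f$, there is a noiseless multi-task instance with $B=1$ on which $(P\otimes Q)(|\hat f-f^*|\ge1)>\epsilon$ with probability at least $2/7$.*

Hence the noiseless bound of Theorem 2 is minimax optimal for multi-task designs, up to logarithmic factors. For general designs it is optimal in $d$ and $\epsilon$, and within a factor of $r$ overall.

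### 2.5 Extensions to Feature Maps and Tensors

Since $P$ and $Q$ are unrestricted, the results apply after any square-integrable feature map. They cover all functions $\sum_{l\le r}g_l(a)h_l(a')$ of independent inputs whose factors lie in known linear spaces of dimensions $d_1$ and $d_2$, such as splines or polynomials.

Similarly, consider a multilinear form of CP rank $r$ in $2m$ independent vectors of $\mathbb R^p$. Grouping the vectors into two tensor products gives a rank-$r$ bilinear form. Without noise, $\widetilde O(r^2p^m/\epsilon)$ samples therefore suffice.

Finally, if a noiseless response is integer valued, taking $\rho<1/2$ and rounding gives exact predictions on a $1-\epsilon$ fraction of inputs.

## 3. Discussions

Independence of the two feature vectors suffices to learn low-rank bilinear models efficiently from a number of samples nearly linear in the dimension. Three questions remain.

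First, we do not know whether the factor $r^2$ is necessary for efficient algorithms under general designs. It arises because the unobserved corner must be made small enough not to disturb the filter. Second, we have not optimized the logarithmic factors, and we do not claim that the dependence on the noise is optimal. Third, the proof uses independence throughout. For non-product sampling, finding a low-rank fit is conditionally hard (Hardt et al., 2014), but this does not rule out other predictors.

## Appendix A. General Lemmas

### A.1 Lemmas

**Lemma 4 (Tropp, 2012, 2016).**

*(i) Let $Y_1,\dots,Y_N\succeq0$ be i.i.d. with mean $\bar Y$ of rank at most $D$, and suppose $Y_j\preceq a\bar Y$. For $u\in(0,1)$, we have $N^{-1}\sum_jY_j\succeq(1-u)\bar Y$ with probability at least $1-De^{-u^2N/(2a)}$.*

*(ii) For symmetric $A$ and $Y$, $\operatorname{tr}e^{A+Y}\le\operatorname{tr}(e^Ae^Y)$ (Golden–Thompson). For fixed $A$ and random $Y$, $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Y)$ (a consequence of Lieb's theorem).*

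*(iii) Let $Y_j\in\mathbb R^{d_1\times d_2}$ be i.i.d. with $\|Y_j\|\le a$ and $\max\{\|\mathbb EY_jY_j^\top\|,\|\mathbb EY_j^\top Y_j\|\}\le v$. Then*
$$\mathbb E\Big\|\frac1N\sum_jY_j-\mathbb EY_1\Big\|^2\lesssim\frac{v\log d}{N}+\frac{a^2\log^2d}{N^2}.$$

**Lemma 5.** *If $\operatorname{rank}(A)\le m$, then*
$$\|[A+E_1+E_2]_m-A\|_F\le2\|E_1\|_F+2\sqrt{2m}\,\|E_2\|.$$

**Lemma 6.** *Let $\xi$ have mean zero and variance at most $\sigma^2\le T^2/2$. For reals $R,b$, put $c=\operatorname{clip}_T(R+b+\xi)$, $\psi=\mathbb Ec$, $q=\mathbb Ec^2$ and $\zeta=\sigma^2/(2T)$. Suppose $R^2\le wT^2/4$.*

*(i) If $w\le1$, then $|\psi-R|\le|b|+\zeta$.*

*(ii) If $w>1$, then $R^2+\psi^2\le17wq+4b^2+16\zeta^2$.*

### A.2 Proofs of Lemmas

**Proof of Lemma 5.** Let $X=[A+E_1+E_2]_m-A$. Optimality of the approximation gives $\|X\|_F^2\le2\langle X,E_1+E_2\rangle$. The claim follows because $\operatorname{rank}(X)\le2m$. ∎

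**Proof of Lemma 6.** The function $g(a)=\mathbb E\operatorname{clip}_T(a+\xi)$ is nondecreasing and $1$-Lipschitz. For $|a|\le T/2$,
$$|g(a)-a|\le\mathbb E(|\xi|-T/2)_+\le\zeta.$$
Since $\psi=g(R+b)$, this proves (i). By monotonicity, it also gives $|g(a)|\ge\min\{|a|,T/2\}-\zeta$ for all $a$.

For (ii), note that $\psi^2\le q\le wq$. The claim is then immediate if $|R|\le\max\{2|b|,4\zeta\}$. Otherwise $|R+b|\ge|R|/2$ and $\zeta\le\min\{|R|,T\}/4$, so $|\psi|\ge\min\{|R|,T\}/4$. Hence $R^2\le w\min\{R^2,T^2\}\le16wq$. ∎

## Appendix B. Proofs for Bilinear Regression

### B.1 Lemmas

Within round $t$, write $\Delta=\Delta_t$, $T=T_t$, and

$$R(x,z)=x^\top(M^*-M_t)z,\qquad \psi(x,z)=\mathbb E[c\mid x,z],\qquad q(x,z)=\mathbb E[c^2\mid x,z].$$

The next two lemmas also hold on the $z$ side.

**Lemma 7.** *Let $D\le5d$.*

*(i) Trim removes mass at most $\alpha_1$ from $\mu$ in expectation.*

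*(ii) Suppose $\Pi xx^\top\Pi\preceq\frac{2D}{\theta\alpha_1}H_0$ wherever $\omega_1(x)>0$, with $H_0=\Pi H_0\Pi\succeq0$. Then $\Pi\Sigma(\mu)\Pi\preceq\mathrm{Cover}(\Pi,D,H_0)$ with probability at least $1-\theta/L^2$.*

**Lemma 8.** *Suppose $\Sigma(\mu)\preceq H$, and $xx^\top\preceq\kappa_1H$ wherever $\omega_1(x)>0$. Then Filter$(H)$ removes mass at most $\alpha_1$. Its output $\mu^+$ satisfies*
$$\iint q\,xx^\top\,d\mu^+d\nu\preceq\tau H\quad\text{for a random }\tau\text{ with}\quad\mathbb E\tau\le\frac4{\alpha_1}\iint q\,d\mu\,d\nu+\frac{4\kappa_1T^2L}{N}.$$

Given sets $I$ and $J$, we measure progress by

$$\mathcal E=\iint R^2\,\big(1_I(x)+1_J(z)\big)\,d\mu\,d\nu .$$

This counts the error on $I\times J$ and on both adjacent strips, but ignores the corner $I^c\times J^c$.

**Proposition 9 (One round).** *Condition on the history before round $t<L$. Suppose that*
$$\mu(I^c)\le t\gamma_1,\qquad \nu(J^c)\le t\gamma_2,\qquad \mathcal E\le10L^2\Delta^2.$$
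*There are sets $I^+,J^+$ with $\mu((I^+)^c)\le(t+1)\gamma_1$ and $\nu((J^+)^c)\le(t+1)\gamma_2$, and an event $\mathcal A$ of probability at least $1-2/(5L^2)$, with the following properties.*

*(i) The mass removed on side $i$ during the round, multiplied by $1_{\mathcal A}$, has expectation at most $(L+3)\alpha_i$.*

*(ii) If $\mathcal E^+$ is the progress measure at the end of the round, computed with $I^+$ and $J^+$, then*
$$\mathbb E[1_{\mathcal A}\mathcal E^+]\le(\mathcal E+\Delta^2)/8 .$$

### B.2 Proof of Theorem 1

Each round uses $O(LN)$ samples, which gives the stated total. Each weight is a product of $O(L^2)$ factors that can be evaluated in polynomial time, so the running time is polynomial.

Start with $I_0=\mathbb R^{d_1}$ and $J_0=\mathbb R^{d_2}$, so that $\mathcal E_0\le2B^2\le\Delta_0^2$. Define $I_t,J_t,\mathcal E_t$ by applying Proposition 9 repeatedly. Let $\mathcal G_t$ be the event that, in every round $j<t$, both $\mathcal E_j\le10L^2\Delta_j^2$ and $\mathcal A$ hold.

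If $\mathbb E[1_{\mathcal G_t}\mathcal E_t]\le\Delta_t^2$, then Proposition 9 gives
$$\mathbb E[1_{\mathcal G_{t+1}}\mathcal E_{t+1}]\le\Delta_t^2/4\le\Delta_{t+1}^2.$$
Moreover, Markov's inequality gives
$$\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le\frac1{10L^2}+\frac2{5L^2}=\frac1{2L^2}.$$
By induction, $\mathbb P(\mathcal G_L)\ge1-1/(2L)$ and $\mathbb E[1_{\mathcal G_L}\mathcal E_L]\le\Delta_L^2=\delta^2/\theta$.

The total mass removed on side $i$, multiplied by $1_{\mathcal G_L}$, has expectation at most $2L^2\alpha_i$. Let $\mathcal G\subseteq\mathcal G_L$ be the event that this mass is at most $8L^3\alpha_i$ on both sides. Then $\mathbb P(\mathcal G)\ge1-1/L$.

Set $I=I_L\cap\{\omega_1\ge1/2\}$ and $J=J_L\cap\{\omega_2\ge1/2\}$. On $\mathcal G$,
$$P(I^c)\le16L^3\alpha_1+2L\gamma_1\le\eta_1,$$
and likewise $Q(J^c)\le\eta_2$. The integral in the theorem is at most $2\mathcal E_L$. ∎

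### B.3 Proof of Theorem 2

The sample size follows from Theorem 1 and $2^K\lesssim K/\epsilon$. Let $\mathcal G$ be the intersection of the $K+1$ events from Theorem 1, so that $\mathbb P(\mathcal G)\ge0.975$. Let $e_j$ be the error integral of $\widehat M_j$ over its product set $I_j\times J_j$. Fix the candidates, and suppose $\mathcal G$ holds.

Let $D_x$ be the population version of $\widehat D_x$. It is at most $1$ and satisfies the triangle inequality up to a factor of $2$. Define
$$\mathcal B_j=\{x:D_x(\widehat M_j,M^*)>2\cdot2^{j-K}\}.$$
For $x\in I_j$,
$$D_x(\widehat M_j,M^*)\le2^{j-K}+\rho^{-2}\int_{J_j}\big(x^\top(\widehat M_j-M^*)z\big)^2dQ.$$
Markov's inequality and $\rho^2=2^K\delta^2$ therefore give $P(\mathcal B_j)\le2^{-j}(1+e_j/\delta^2)$.

Note that $\mathcal B_K$ is empty. Let $j^*(x)$ be the smallest $j$ such that $x\notin\mathcal B_l$ for all $l\ge j$. Since $j^*(x)=j+1$ implies $x\in\mathcal B_j$,

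$$\int2^{j^*(x)}dP\le1+2\sum_{j<K}(1+e_j/\delta^2).\tag{1}$$

Fix $x$. By the multiplicative Chernoff bound, with probability at least $1-2^{-K}$ over the stored draws, every pair of candidates satisfies
$$\widehat D_x\le2D_x+2^{-K},\qquad D_x\le2\widehat D_x+2^{-K}.$$
Suppose this holds. For $l>j^*$ we have $D_x(\widehat M_{j^*},\widehat M_l)\le8\cdot2^{l-K}$. Hence $j^*$ passes the test in Step 3, and $\hat\jmath\le j^*$. It follows that $D_x(\widehat M_{\hat\jmath},\widehat M_{j^*})\le35\cdot2^{j^*-K}$, and so
$$D_x(\widehat M_{\hat\jmath},M^*)\le74\cdot2^{j^*-K}.$$

Let $\mathcal R=\iint\min\{(\hat f-f^*)^2/\rho^2,1\}\,dP\,dQ$. Integrating over $x$ and using (1) and Theorem 1 gives $\mathbb E[1_{\mathcal G}\mathcal R]\lesssim K2^{-K}$. For $C_5$ large, Markov's inequality yields $\mathcal R\le C_5K2^{-K}\le\epsilon$ with probability at least $0.9$. Both conclusions follow, since $K\lesssim\log(1/\epsilon)$.

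In the noiseless case, take $\sigma=0$ and $\delta=2^{-K/2}\rho$. ∎

### B.4 Proof of Theorem 3

Choose a $d_1\times r$ or $r\times d_2$ block with $m=r\max(d_1,d_2)$ entries. Fill it with independent random signs, and let $M^*$ vanish elsewhere. Let $z$ be uniform on the basis vectors that index the columns of the block. Let $x=0$ with probability $1-8\epsilon$, and otherwise let it be uniform on the basis vectors that index the rows.

Each entry is unobserved with probability at least $1-8\epsilon n/m\ge3/4$. Given that it is unobserved, its prediction is off by at least $1$ with probability at least $1/2$. The fraction $F$ of entries with such an error therefore has mean at least $3/8$, so $\mathbb P(F>1/8)\ge2/7$. These entries have total mass $8\epsilon F$. By averaging, some fixed choice of signs satisfies the claim. ∎

### B.5 Proofs of Lemmas and Propositions

#### B.5.1 Proof of Lemma 7

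Let $N_0=\lceil C_1DL/\alpha_1\rceil$.

(i) Let $\phi_1,\dots,\phi_{N_0}$ be the projected draws, and let $\phi_0$ be one more. Put
$$A=\sum_{j\ge1}\phi_j\phi_j^\top=N_0H_0,\qquad \ell=\phi_0^\top(A+\phi_0\phi_0^\top)^{-1}\phi_0.$$
The leverage scores of the $N_0+1$ points sum to at most $D$. By exchangeability, $\mathbb E\ell\le D/N_0$.

We also have $\phi_0\phi_0^\top\preceq\ell(A+\phi_0\phi_0^\top)$. If $\ell\le D/(\alpha_1N_0)\le1/2$, this gives $\phi_0\phi_0^\top\preceq2\ell A\preceq(2D/\alpha_1)H_0$. So $\phi_0$ is rejected with probability at most $\alpha_1$. This probability equals the expected mass removed.

(ii) Let $u=\theta/(1+\theta)$ and $Y_j=\phi_j\phi_j^\top+uH_0$. Then $\bar Y=\Pi\Sigma(\mu)\Pi+uH_0$, and $Y_j\preceq a\bar Y$ with $a=1+2D/(u\theta\alpha_1)$. The output of Cover equals $(1+\theta)N_0^{-1}\sum_jY_j$.

By Lemma 4(i), this output dominates $(1+\theta)(1-u)\bar Y=\bar Y$, except with probability $De^{-u^2N_0/(2a)}$. Since $D\le5\cdot2^L$, that probability is at most $\theta/L^2$ for $C_1$ large. ∎

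#### B.5.2 Proof of Lemma 8

Since $\int\tilde x\tilde x^\top d\mu\preceq\mathrm{Id}$ and $\operatorname{tr}W_j=1$, Markov's inequality gives $\mu(A_j^c)\le\alpha_1$. This bounds the mass removed.

Let $Y_j=Z_j-Z_{j-1}$, so that $0\preceq Y_j\preceq\mathrm{Id}$. Put $e_j=\omega_1(x_j)\omega_2(z_j)c_j^2$. By the definition of $A_j$,
$$\langle W_j,Y_j\rangle\le\frac{e_j}{\alpha_1\kappa_1T^2}.$$
The Golden–Thompson inequality and $e^{Y_j}\preceq\mathrm{Id}+2Y_j$ give $\operatorname{tr}e^{Z_j}\le(1+2\langle W_j,Y_j\rangle)\operatorname{tr}e^{Z_{j-1}}$. Hence

$$\|Z_N\|\le\log d+\frac{2\sum_je_j}{\alpha_1\kappa_1T^2}.\tag{2}$$

Let $\bar Y_j$ be the mean of $Y_j$ given the earlier samples. Since $e^{-Y_j}\preceq\mathrm{Id}-Y_j/2$, we have $\log\mathbb E[e^{-Y_j}\mid\text{past}]\preceq-\bar Y_j/2$. Applying Lemma 4(ii) repeatedly gives
$$\mathbb E\operatorname{tr}\exp\Big(\frac12\sum_j\bar Y_j-Z_N\Big)\le d.$$
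By Jensen's inequality,

$$\mathbb E\Big\|\sum_j\bar Y_j\Big\|\le2\log d+2\,\mathbb E\|Z_N\|.\tag{3}$$

Finally, $A_j$ depends only on earlier samples, so
$$\sum_j\bar Y_j=\frac N{\kappa_1T^2}\iint q\,\tilde x\tilde x^\top d\mu^+d\nu.$$
Take $\tau$ to be the norm of this double integral, and combine (2) and (3). ∎

#### B.5.3 Proof of Proposition 9

In this proof, constants hidden by $\lesssim$ do not depend on $\theta,C_1,C_2,C_3$. Let $\mu,\nu$ denote the measures at the start of the round, and $\mu',\nu'$ those after Step 2. Put $\zeta=\sigma^2/(2T)$. The parameter choices imply

$$\delta^2\le\theta\Delta^2,\qquad \zeta^2\le\theta\Delta^2,\qquad \sigma^2\le s\Delta^2\le\theta T^2,\tag{4}$$

$$L^2\gamma_1\gamma_2T^2\le\frac{\theta r}{k}\Delta^2,\qquad \frac{\kappa_iT^2L}{N}\le\frac{sL^2\Delta^2}{\alpha_i}.\tag{5}$$

After Step 1, $xx^\top\preceq\theta\kappa_1H_1$ wherever $\omega_1(x)>0$. We also have $G_1\succeq\theta H_1$. The same holds on the $z$ side, so Lemma 7(ii) applies to all six calls of Cover.

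The event $\mathcal A$ consists of the success of these six calls and three further events specified below. Each expectation carries the indicator of those events that have been determined up to that point. Claim (i) follows from Lemmas 7(i) and 8.

**Part 1: The exceptional sets.** Define
$$u(x)=\int_JR(x,z)^2\,d\nu(z)=x^\top Ux,\qquad J^+=\Big\{z\in J:R(x,z)^2\le\frac{3r}{\gamma_2}u(x)\text{ for all }x\Big\}.$$
Let $\Pi$ project onto the row space of $M^*-M_t$, which has dimension at most $3r$. Let $V=\Pi\Sigma(\nu|_J)\Pi$. For $\nu$-almost every $z\in J$, the Cauchy–Schwarz inequality gives $R(x,z)^2\le u(x)\,z^\top V^{-1}z$ for all $x$. Since $\int_Jz^\top V^{-1}z\,d\nu\le3r$, we obtain $\nu(J\setminus J^+)\le\gamma_2$. Define $I^+$ symmetrically.

The sets $I^+,J^+$ and the matrix $U$ are fixed before the round starts. Because $\mathbb EH_1\preceq(1+2\theta)\Sigma(\mu)$ and $\int u\,d\mu\le\mathcal E$,

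$$\mathbb E\langle U,H_1\rangle\le2\mathcal E.\tag{6}$$

**Part 2: The corner.** Let $\chi$ be the integral of $q$ over $(I^+)^c\times(J^+)^c$ under the current measures. Outside this corner we use $q\le2R^2+2b^2+\sigma^2$. At any time during the round, the total integral of $q$ is therefore at most
$$2\mathcal E+2\delta^2+\sigma^2+\chi\lesssim sL^2\Delta^2+\chi.$$
By Lemma 8 and (5), a call of Filter on side $i$ satisfies

$$\mathbb E[\tau\mid\text{past}]\lesssim(sL^2\Delta^2+\chi)/\alpha_i.\tag{7}$$

Since $q\le T^2$, (5) shows that initially $\chi\le\theta(r/k)\Delta^2$. If $k=r$, this is already small enough.

Otherwise the design is multi-task. By linear independence, there is $W\succeq0$ with $z^\top Wz=1\{z\notin J^+\}$ on the support of $Q$. Then $\mathbb E\langle W,H_2\rangle\le2L\gamma_2$. Add to $\mathcal A$ the event $\langle W,H_2\rangle\le20L^3\gamma_2$, which fails with probability at most $1/(10L^2)$.

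After a call of Filter on the $z$ side, the new value of $\chi$ is at most $\tau\langle W,H_2\rangle$. By (7), its conditional mean is at most $\theta\Delta^2+\chi/2$ when $C_2$ is large. We apply this to the first $L$ calls and use $r\le2^L$.

In both cases, after $L$ calls we have

$$\mathbb E[\chi\mid\text{Step 1}]\le3\theta\Delta^2.\tag{8}$$

Apply (7) to the last call on each side. Since the weights only decrease, we obtain

$$\iint q\,xx^\top d\mu'd\nu'\preceq\tau_1H_1,\qquad \iint q\,zz^\top d\mu'd\nu'\preceq\tau_2H_2,\qquad \mathbb E[\tau_i\mid\text{Step 1}]\lesssim\frac{sL^2\Delta^2}{\alpha_i}.\tag{9}$$

**Part 3: The strips and the clipping bias.** Define

$$\mathcal S=\iint R^2\,\big|1_{I^+}(x)-1_{J^+}(z)\big|\,d\mu'd\nu',\qquad \beta^2=\iint\big(\psi-R\,1_{I^+\times J^+}\big)^2d\mu'd\nu'.$$

We claim that

$$\mathbb E[\mathcal S+\beta^2]\lesssim\theta(\mathcal E+\Delta^2).\tag{10}$$

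Consider the quadratic form
$$w(x)=\frac{12r\,u(x)}{\gamma_2T^2}=\frac{12\theta\alpha_1}{sL^2\Delta^2}\,x^\top Ux.$$
For $z\in J^+$ we have $R^2\le wT^2/4$, so Lemma 6 applies.

On $\{w>1\}\times J^+$, both integrands are at most $2(R^2+\psi^2)$. By Lemma 6(ii) and (9), this region contributes at most a constant times
$$\frac{\theta\alpha_1\tau_1}{sL^2\Delta^2}\langle U,H_1\rangle+\delta^2+\zeta^2.$$
Condition on Step 1 and use (9), then (6) and (4). The mean of this expression is $O(\theta(\mathcal E+\Delta^2))$.

On $\{w\le1\}\times J^+$, Lemma 6(i) bounds both integrands by $2(|b|+\zeta)^2+2R^21\{x\notin I^+\}$. Here $u(x)\le sL^2\Delta^2/(\theta\alpha_1)$, and the complement of $I^+$ has mass at most $L\gamma_1$. This region therefore contributes at most a constant times
$$\delta^2+\zeta^2+\frac{sL^3\gamma_1\Delta^2}{\theta\alpha_1}\lesssim\theta\Delta^2.$$

These two cases cover all pairs with $z\in J^+$. Pairs with $x\in I^+$ are handled symmetrically. The corner contributes at most $\chi$, because $\psi^2\le q$. Together with (8), this proves (10).

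**Part 4: The spectral update.** Put

$$\widehat R=G_1^{1/2}(M^*-M_t)G_2^{1/2},\qquad S_1=\int_{I^+}\hat x\hat x^\top d\mu',\qquad S_2=\int_{J^+}\hat z\hat z^\top d\nu'.$$

Then $R=\hat x^\top\widehat R\hat z$ wherever both weights are positive. When Cover succeeds, the second-moment matrices of $\hat x$ under $\mu'$ and of $\hat z$ under $\nu'$ are at most $\mathrm{Id}$. In particular $0\preceq S_i\preceq\mathrm{Id}$, and
$$\iint(\hat x^\top A\hat z)^2d\mu'd\nu'\le\|A\|_F^2\quad\text{for every }A.$$

The conditional mean of $\widehat\Gamma$ is $\Gamma=\iint\psi\,\hat x\hat z^\top d\mu'd\nu'$. Because the measure is a product,
$$\iint_{I^+\times J^+}R\,\hat x\hat z^\top d\mu'd\nu'=S_1\widehat RS_2.$$
By the Cauchy–Schwarz inequality, $\|\Gamma-S_1\widehat RS_2\|_F\le\beta$.

Each summand of $\widehat\Gamma$ has norm at most $T\sqrt{\kappa_1\kappa_2}$. By (9) and $G_i\succeq\theta H_i$, its variance parameter is at most $(\kappa_2\tau_1+\kappa_1\tau_2)/\theta$. Lemma 4(iii), (5) and (9) then give, for $C_3$ large,
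$$\mathbb E\|\widehat\Gamma-\Gamma\|^2\lesssim\frac{dsL^3\Delta^2}{\theta^3\alpha_1\alpha_2N}\le\frac{\theta\Delta^2}{r}.$$
The matrix $S_1\widehat RS_2$ has rank at most $3r$. By Lemma 5 and (10), the matrix $X=[\widehat\Gamma]_{3r}-S_1\widehat RS_2$ satisfies

$$\mathbb E\|X\|_F^2\lesssim\theta(\mathcal E+\Delta^2).\tag{11}$$

Let $\mathcal E'$ be the progress measure of $M'$ under $\mu',\nu',I^+,J^+$. In whitened coordinates, the residual of $M'$ is $A-X$ with $A=\widehat R-S_1\widehat RS_2$. Hence
$$\mathcal E'\le2\|S_1^{1/2}A\|_F^2+2\|AS_2^{1/2}\|_F^2+4\|X\|_F^2 .$$
For $\lambda,\lambda'\in[0,1]$,
$$(1-\lambda\lambda')^2(\lambda+\lambda')\le\lambda(1-\lambda'^2)+\lambda'(1-\lambda^2)\le2\lambda(1-\lambda')+2\lambda'(1-\lambda).$$
Applying this entrywise in the eigenbases of $S_1$ and $S_2$ gives

$$\mathcal E'\le4\operatorname{tr}\big(\widehat R^\top(\mathrm{Id}-S_1)\widehat RS_2\big)+4\operatorname{tr}\big(\widehat R^\top S_1\widehat R(\mathrm{Id}-S_2)\big)+4\|X\|_F^2.\tag{12}$$

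The first trace equals $\langle U',G_1-\Sigma(\mu'|_{I^+})\rangle$, where
$$U'=(M^*-M_t)\,\Sigma(\nu'|_{J^+})\,(M^*-M_t)^\top\preceq U.$$
Given Steps 1 and 2, the matrix $U'$ is fixed and $G_1$ has mean $(1+\theta)\Sigma(\mu')+\theta H_1$. The conditional mean of the trace is therefore at most $\mathcal S+\theta\mathcal E+\theta\langle U,H_1\rangle$.

This trace is never below $-\mathcal E$. So inserting the indicator that both calls of Cover in Step 3 succeed raises its mean by at most $2\theta\mathcal E$. The second trace in (12) is symmetric. Combining (6) and (10)–(12), we get

$$\mathbb E\,\mathcal E'\lesssim\theta(\mathcal E+\Delta^2).\tag{13}$$

**Part 5: Rank reduction.** The matrix $M'$ has rank at most $5r$. Let $N_0=\lceil5C_1rL/\alpha_1\rceil$. Form a matrix $F_1$ whose rows are the $2N_0$ draws of $x$ in Step 4, scaled by $\sqrt{\theta/N_0}$ for Trim and by $\sqrt{(1+\theta)/N_0}$ for Cover. Define $F_2$ in the same way on the $z$ side.

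Then $V_i=\Pi_iF_i^\top F_i\Pi_i$. Since $M'=\Pi_1M'\Pi_2$, the matrices $V_1^{1/2}M'V_2^{1/2}$ and $F_1M'F_2^\top$ have the same nonzero singular values.

The expected number of nonzero draws outside $I^+$ is at most $2N_0L\gamma_1$. For $C_2$ large, this number exceeds $r/2$ with probability at most $\theta/L^2$. The same holds for $J^+$. Add to $\mathcal A$ the two events that these counts are at most $r/2$. Altogether,
$$\mathbb P(\mathcal A^c)\le\frac{8\theta}{L^2}+\frac1{10L^2}\le\frac2{5L^2}.$$

Let $Y$ be obtained from $F_1(M'-M^*)F_2^\top$ by zeroing the rows and columns whose draws lie outside $I^+$ and $J^+$. On $\mathcal A$, the matrix $F_1M'F_2^\top-Y$ is $F_1M^*F_2^\top$ plus a matrix supported on at most $r$ rows and columns in total. Its rank is thus at most $2r$. By optimality of the rank-$2r$ approximation,
$$\|V_1^{1/2}(M'-M_{t+1})V_2^{1/2}\|_F\le\|Y\|_F.$$
The draws on the two sides are independent, and they come from measures dominated by $\mu'$ and $\nu'$. Therefore
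$$\mathbb E\big[\|Y\|_F^2\mid\text{Steps 1–3}\big]\le(1+2\theta)^2\mathcal E'/2\le\mathcal E'.$$

Finally, $M'-M_{t+1}=\Pi_1(M'-M_{t+1})\Pi_2$. On $\mathcal A$, each $V_i$ dominates the projected second-moment matrix of the final measure. So the integral of $(x^\top(M'-M_{t+1})z)^2$ under the final measures is at most $\|Y\|_F^2$, and
$$\mathcal E^+\le2\mathcal E'+4\|Y\|_F^2.$$
By (13), $\mathbb E[1_{\mathcal A}\mathcal E^+]\le C\theta(\mathcal E+\Delta^2)$ for a constant $C$ that does not depend on $\theta$. Choosing $\theta\le1/(8C)$ proves claim (ii). ∎
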